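# Cartesian Product Graph Kernels: Two Labels Force Exponential Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Vishwanathan et al. (2008) define diffusion-based kernels between edge-labeled graphs through the Cartesian product, state that they are positive semi-definite (*p.s.d.*), and ask which spectral functions can be used in the construction. We show that the statement is false, and answer the question for continuous functions $f$ of the squared weight matrix. On weighted graphs with $d\ge2$ edge labels, the kernel is *p.s.d.* if and only if $f$ is a non-negative mixture of the exponentials $e^{tx}$, $t\ge0$. Every other choice already fails on graphs with at most three vertices. For power series $f$ we also prove an exact lower bound on the cost of a repair. When graphs carry arbitrary initial and stopping distributions, the least rank of a correction that makes the kernel *p.s.d.* is $1+d+\dots+d^{m-1}$, where $f^{(m)}$ is the first derivative of $f$ that is such a mixture. If there is no such derivative, no finite rank suffices. The same formula holds on unweighted $2d$-regular graphs when the radius of convergence exceeds $64d$.

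**Keywords:** Graph Kernels, Cartesian Product, Diffusion, Spectral Functions, Negative Squares, Moment Problems.

## 1. Introduction

This section describes the problem, fixes notation, and collects the classical results that we use.

### 1.1 Background

A spectral function of the graph Laplacian is a kernel between the *vertices* of a graph as soon as the function is non-negative (Kondor and Lafferty, 2002; Smola and Kondor, 2003). Vishwanathan et al. (2008, Section 7.2) apply this idea to the Cartesian product of two graphs in order to obtain a kernel between *graphs*. Their Lemma 9 asserts that non-negative coefficients in the defining power series guarantee a *p.s.d.* kernel, as they do for random walk kernels on the direct product. Their Section 8 asks for necessary and sufficient conditions on a general spectral function.

We show that the construction extends much less far than this suggests. With one edge label, the question reduces to a theorem of Widder (1934), and the usual heat kernel is admissible. A second label rules out every decreasing spectral function.

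The closest earlier results concern radial kernels on vectors. Schoenberg (1938) proved that $f(-\|x-y\|^2)$ is *p.s.d.* in *every* dimension exactly when $f$ is a non-negative mixture of the functions $e^{tx}$, $t\ge0$. Each fixed dimension admits more functions. Micchelli (1986) and Guo et al. (1993) related conditional positive definiteness in every dimension to the same condition on a derivative of $f$. Our main theorem says that two non-commuting variables, even $2\times2$ matrices, are as restrictive as infinitely many commuting ones.

Functions with finitely many negative squares go back to Krein (see Stewart, 1972). Golinskii et al. (2018) showed that a radial function which is positive definite on $\mathbb R^n$, $n\ge2$, but not on $\mathbb R^{n+1}$, has infinitely many negative squares there. The non-commutative Schoenberg theorem of Pascoe (2019) concerns Schur-type products, for which non-negative coefficients are the correct condition. To our knowledge, no earlier result covers the labeled Cartesian product.

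### 1.2 Linear Algebra and Analysis Concepts

We write $A\oplus B:=A\otimes\mathbf I+\mathbf I\otimes B$. All measures are non-negative. A Hermitian kernel on a set is extended sesquilinearly to finite formal linear combinations of its points.

**Definition 1** *The* index *of a Hermitian kernel is the supremum of the number of negative eigenvalues of its Gram matrices.*

Taking linear combinations of points or pointwise limits of kernels preserves any upper bound on the index. We use this throughout.

The index is also the least rank of a kernel whose addition gives a *p.s.d.* kernel. A smaller rank is impossible by eigenvalue interlacing. Conversely, let $y_1,\dots,y_\kappa$ span a maximal negative definite subspace, with $\langle y_i,y_j\rangle=-\delta_{ij}$. Adding $\sum_i\langle\cdot,y_i\rangle\langle y_i,\cdot\rangle$ amounts to projecting onto its orthogonal complement, where the form is *p.s.d.*

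We need three classical facts (Widder, 1934, 1941).

* **(F1)** A real sequence $(a_j)_{j\ge0}$ is the moment sequence of a measure on $\mathbb R$ iff the Hankel matrix $(a_{i+j})$ is *p.s.d.* The measure can be chosen on $[0,\infty)$ iff $(a_{i+j+1})$ is *p.s.d.* as well. We then call $(a_j)$ a *Stieltjes sequence*.
* **(F2)** For $g$ continuous on $(0,b)$, the kernel $g(x+x')$ is *p.s.d.* on $(0,b/2)$ iff $g(x)=\int_{\mathbb R}e^{xy}\,d\sigma(y)$ for a measure $\sigma$.
* **(F3)** If such an integral agrees on an open interval with a function that is real analytic on a larger open interval, then it converges and agrees with that function on the larger interval. This is Landau's theorem.

We also use a standard continuation principle (*cf.* Alpay et al., 1997). Appendix A proves it in the following form.

**Lemma 2** *Let $\Omega\subset\mathbb C^n$ be a product of strips of the form $|\mathrm{Re}\,z|<\delta$ or $|\mathrm{Im}\,z|<\delta$, and let $I$ be a finite set. Let $K((i,z),(j,w))$ be a Hermitian kernel on $I\times\Omega$, holomorphic in $(z,\bar w)$. If its index is at most $\kappa$ on $I\times U$ for some non-empty open subset $U$ of $\Omega\cap\mathbb R^n$, then its index is at most $\kappa$ on $I\times\Omega$.*

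Finally, for $0<r\le\infty$ let

$$\Pi_r:=\{\zeta^2:|\mathrm{Re}\,\zeta|<r\}=\{\lambda:|\lambda|+\mathrm{Re}\,\lambda<2r^2\}.$$

This is a convex open neighborhood of $(-\infty,r^2)$.

### 1.3 Graph Concepts

Our graphs are finite, simple, undirected, and connected. Each edge has a positive weight and a label in $\{1,\dots,d\}$. A graph $G$ comes with initial and stopping distributions $p$ and $q$ on its vertices. The graph with one vertex is denoted by $\bullet$.

Let $L_l$ be the unnormalized Laplacian of the edges labeled $l$, and let $\|G\|:=\|\sum_lL_l^2\|^{1/2}$. For $0<r\le\infty$, the class $\mathcal G(d,r)$ consists of the graphs with $\|G\|<r/2$. A finite $r$ accommodates series with a finite radius of convergence.

### 1.4 Paper Outline

Section 2 defines the kernels and gives a first counterexample. Section 3 characterizes the admissible spectral functions. Section 4 computes the index of every power series kernel with $d\ge2$. Section 5 works out special cases, including restricted graph classes on which more functions are admissible, and Section 6 concludes.

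## 2. Cartesian Product Kernels

### 2.1 Kernel Definition

Give an edge of weight $w$ and label $l$ the feature vector $w\,\mathbf e_l\in\mathbb R^d$. The weight matrix $W_\square$ of Vishwanathan et al. (2008, Section 7.2) then has vector-valued entries, and its square is the real matrix

$$\Delta:=\sum_{l=1}^d(L_l\oplus L'_l)^2. \tag{1}$$

(Their Section 7.3 instead adds up the labels into a single Kronecker sum. We follow the definition in Section 7.2.) By the triangle inequality, the spectrum of $\Delta$ lies in $[0,(\|G\|+\|G'\|)^2]$. For continuous $f:[0,r^2)\to\mathbb R$ we can therefore define on $\mathcal G(d,r)$

$$k_f(G,G'):=(q\otimes q')^\top f(\Delta)\,(p\otimes p'),\qquad k_f^{\rm tr}(G,G'):=\operatorname{tr}f(\Delta). \tag{2}$$

Their kernel (64) is $k_f$ with $f(x)=\sum_{j\ge1}\mu(j)x^j$ and $\mu\ge0$. The trace kernel does not depend on $p$ and $q$. It is the sum of $k_f$ over all point masses $p=q$ and $p'=q'$, so it is *p.s.d.* whenever $k_f$ is.

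### 2.2 A Counterexample

**Example 3** *Let $f(x)=\sum_{j\ge1}\mu(j)x^j$ with $\mu\ge0$ not identically zero. Let $G$ be a single edge of small weight $w$, with $p=q$ concentrated at one end. The Gram matrix of $\bullet$ and $G$ is*

$$\begin{bmatrix}0&f(4w^2)/2\\ f(4w^2)/2&k_f(G,G)\end{bmatrix},$$

*which has a negative determinant.*

Thus Lemma 9 of Vishwanathan et al. (2008) fails for every such $\mu$. In their equation (83), the two factors involve different powers of the Laplacian, so they are not values of one feature map. We will see that restoring the constant term does not in general solve the problem.

### 2.3 Valid Kernels

It helps to allow arbitrary matrices. A *system* $s=(X_1,\dots,X_d;p,q)$ consists of complex square matrices and vectors of a common dimension. Put

$$\Delta(s,s'):=\sum_l(X_l\oplus\bar X'_l)^2,\qquad \langle s,s'\rangle_f:=(q\otimes\bar q')^\top f(\Delta(s,s'))\,(p\otimes\bar p'),$$

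whenever $f$ is holomorphic near the spectrum. For a word $w=l_1\dots l_n$ let $X_w:=X_{l_1}\cdots X_{l_n}$ and $\hat s(w):=q^\top X_wp$. We extend $s\mapsto\hat s$ linearly to combinations of systems.

**Lemma 4** *For $t\ge0$ the form $\langle\cdot,\cdot\rangle_{e^{tx}}$ is* p.s.d. *If $y$ is a combination of systems such that $\hat y$ is non-zero and supported on words of one length, then $\langle y,y\rangle_{e^x}>0$.*

**Proof** Let $Y_0:=\mathbf I+\frac tN\sum_lX_l^2$ and $Y_l:=\sqrt{2t/N}\,X_l$. Then $\sum_{l=0}^dY_l\otimes\bar Y'_l=\mathbf I+\frac tN\Delta(s,s')+O(N^{-2})$, and so

$$\langle s,s'\rangle_{e^{tx}}=\lim_{N\to\infty}\sum_{u\in\{0,\dots,d\}^N}(q^\top Y_up)\,\overline{(q'^\top Y'_up')}. \tag{3}$$

Each term is *p.s.d.* Suppose that $t=1$ and $\hat y$ is supported on length $n$. The words $u$ with exactly $n$ non-zero letters then contribute $\binom Nn(2/N)^n\sum_w|\hat y(w)|^2$, which has a positive limit. ∎

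The first assertion is also a consequence of the formula of Fawcett (2003) for the expected signature of Brownian motion.

## 3. Admissible Spectral Functions

The trace kernel is additive in each argument over simultaneous block decompositions of the Laplacians. All Laplacians vanish on the constant vector. Consequently, the formal difference $G-\bullet$ behaves like the restriction of $(L_1,\dots,L_d)$ to the orthogonal complement of that vector.

Let $E_l(s)$ be this difference for a single edge with label $l$ and weight $s/2$, where $0<s<r/2$. Then

$$k_f^{\rm tr}(E_l(s),E_l(s'))=f((s+s')^2),\qquad k_f^{\rm tr}(E_1(s),E_2(s'))=f(s^2+s'^2). \tag{4}$$

### 3.1 One Label

**Theorem 5** *Let $f$ be continuous on $[0,r^2)$. Either kernel in (2) is* p.s.d. *on $\mathcal G(1,r)$ iff $f(x^2)=\int_{\mathbb R}e^{xy}\,d\sigma(y)$ on $[0,r)$ for a finite measure $\sigma$.*

**Proof** Necessity on $(0,r)$ follows from (4) and (F2). As $x\to0$, Fatou's lemma shows that $\sigma$ is finite, and dominated convergence extends the formula to $0$. Conversely, $L\oplus L'$ is *p.s.d.*, so $f(\Delta)=\int e^{yL}\otimes e^{yL'}d\sigma(y)$. ∎

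### 3.2 Two Labels on Two Vertices

Comparing edges with different labels forces $\sigma$ to be symmetric.

**Lemma 6** *Let $f$ be continuous on $[0,r^2)$, and let $k_f^{\rm tr}$ be* p.s.d. *on the graphs in $\mathcal G(2,r)$ with at most two vertices. Then $f$ extends holomorphically to $\Pi_r$, and $\varphi(u):=f(-u^2)$ is bounded and uniformly continuous on $\mathbb R$.*

**Proof** As above, $f(x^2)=\int e^{xy}d\sigma(y)$ on $[0,r)$. In particular, $f$ is analytic on $(0,r^2)$.

Realize the $E_l(s)$ as vectors in the feature space of the kernel. By (4), for each $l$ the assignment $e^{sy}\mapsto E_l(s)$ extends to an isometry on the closed span of these exponentials in $L^2(\sigma)$. After complexification, $s\mapsto e^{sy}$ is holomorphic on $0<\mathrm{Re}\,s<r/2$, and it stays in that span by the identity theorem. Hence both maps $E_l$ extend holomorphically to this strip. Their bilinear pairing $H(s,s')$ is a holomorphic extension of $f(s^2+s'^2)$.

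Fix $0<\varepsilon<r/4$ and let $h(\eta):=H(\varepsilon+i\eta,\varepsilon-i\eta)$, which is holomorphic for $|\mathrm{Im}\,\eta|<\varepsilon$. For small imaginary $\eta$ we have $h(\eta)=f(2\varepsilon^2-2\eta^2)$. By analyticity this identity also holds on $(-\varepsilon,\varepsilon)$. Therefore

$$f(x)=h\big(\sqrt{\varepsilon^2-x/2}\big)\qquad(0<x<2\varepsilon^2),$$

and the right-hand side is analytic at $0$.

So $f(x^2)$ extends to an even analytic function on $(-r,r)$. By (F3) and uniqueness of Laplace transforms, $\sigma$ is symmetric. The formula $f(\zeta^2)=\int\cosh(\zeta y)\,d\sigma(y)$ gives the extension to $\Pi_r$, and $\varphi$ is the Fourier transform of the finite measure $\sigma$. ∎

### 3.3 Two Labels on Three Vertices

**Theorem 7** *Let $d\ge2$ and $0<r\le\infty$, and let $f$ be continuous on $[0,r^2)$. The following are equivalent:*

1. *$k_f$ is* p.s.d. *on $\mathcal G(d,r)$;*
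2. *$k_f^{\rm tr}$ is* p.s.d. *on the graphs in $\mathcal G(2,r)$ with at most three vertices;*
3. *$f(x)=\int_{[0,\infty)}e^{tx}\,d\nu(t)$ on $[0,r^2)$ for a finite measure $\nu$.*

The idea is to continue one edge weight of a triangle to large imaginary values. This suppresses the cross term in (1), much like the secular approximation for open quantum systems (Davies, 1974), and leaves the kernel $f(x+x')$.

**Proof** Lemma 4 gives $3\Rightarrow1$, and Section 2.1 gives $1\Rightarrow2$. Assume statement 2, and extend $f$ by Lemma 6.

*Step 1: Triangles.* Give the edge $\{1,2\}$ label 1 and weight $w_0$. Give $\{1,3\}$ and $\{2,3\}$ label 2 and weights $w_1,w_2$. In the basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$, the restricted Laplacians are

$$X_1(z)=\begin{bmatrix}a&0\\0&0\end{bmatrix},\qquad X_2(z)=\begin{bmatrix}b&c\\c&3b\end{bmatrix},$$

where $z=(a,b,c)=\big(2w_0,\ \tfrac12(w_1+w_2),\ \tfrac{\sqrt3}2(w_1-w_2)\big)$. Small positive weights cover a non-empty open subset of $\mathbb R^3$, on which

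$$K(z,z'):=\operatorname{tr}f\Big(\sum_{l=1}^2\big(X_l(z)\oplus X_l(\bar z')\big)^2\Big) \tag{5}$$

is *p.s.d.*

*Step 2: Continuation.* Let $\delta:=\min(1,r/9)$ and $\Omega:=\{z\in\mathbb C^3:|\mathrm{Re}\,z_j|<\delta\text{ for all }j\}$. For $z,z'\in\Omega$ write $X_l(z)\oplus X_l(\bar z')=A_l+iB_l$ with $A_l,B_l$ real symmetric. Then $\|A_1\|\le2\delta$ and $\|A_2\|\le8\delta$.

Let $v$ be a unit eigenvector of $\sum_l(A_l+iB_l)^2$ with eigenvalue $\lambda$. Put $\alpha^2:=\sum_l\|A_lv\|^2$ and $\beta^2:=\sum_l\|B_lv\|^2$. Then $\mathrm{Re}\,\lambda=\alpha^2-\beta^2$ and $|\mathrm{Im}\,\lambda|\le2\alpha\beta$, whence

$$|\lambda|+\mathrm{Re}\,\lambda\le2\alpha^2\le136\,\delta^2<2r^2.$$

The spectrum thus stays in $\Pi_r$, and (5) is holomorphic in $(z,\bar z')$. By Lemma 2, $K$ is *p.s.d.* on $\Omega$.

*Step 3: Large imaginary weights.* Take $z=(iR,0,c)$ and $z'=(iR',0,c')$ with $R,R'>0$ and $c,c'\in[0,\delta)$. The argument of $f$ in (5) is $(c^2+c'^2)\mathbf I$ plus the direct sum of

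$$\begin{bmatrix}-(R-R')^2&2cc'\\2cc'&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-R^2&2cc'\\2cc'&-R'^2\end{bmatrix}.$$

Its eigenvalues are real and at most $4\delta^2$, so $K(z,z')$ is bounded uniformly in $R,R'$.

Let $R$, $R'$, and $|R-R'|$ tend to infinity. One eigenvalue tends to $c^2+c'^2$. The others have the form $-u^2+O(1)=-(u+o(1))^2$, with $u=R$, $R'$, and $|R-R'|$. Uniform continuity of $\varphi$ gives

$$K(z,z')=f(c^2+c'^2)+\varphi(R)+\varphi(R')+\varphi(R-R')+o(1). \tag{6}$$

Similarly, $K(z,0)=2f(c^2)+2\varphi(R)+o(1)$, and $K(0,0)=4f(0)$. Consider the formal combination of points of $\Omega$

$$\Psi(R,c):=[(iR,0,c)]-[(iR,0,0)]+\tfrac12[(0,0,0)].$$

The terms involving $\varphi$ cancel, and we obtain

$$K\big(\Psi(R,c),\Psi(R',c')\big)\to f(c^2+c'^2). \tag{7}$$

*Step 4: Averaging.* Fix finitely many $c_n\in[0,\delta)$ and real coefficients $\xi_n$. Apply positivity of $K$ to

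$$\frac1N\sum_{j=1}^N\sum_n\xi_n\Psi(j\rho,c_n),$$

and let $\rho\to\infty$. Pairs with $j\ne j'$ obey (7), and the $N$ remaining pairs are bounded. Hence

$$0\le\Big(1-\frac1N\Big)\sum_{n,n'}\xi_n\xi_{n'}f(c_n^2+c_{n'}^2)+O(1/N).$$

Letting $N\to\infty$ shows that $f(x+x')$ is *p.s.d.* on $(0,\delta^2)$. By (F2) and (F3), $f(x)=\int_{\mathbb R}e^{tx}d\nu(t)$ on all of $(-\infty,r^2)$. The total mass of $\nu$ is $f(0)$. Since $f$ is bounded on the negative axis, $\nu$ has no mass on $(-\infty,0)$. ∎

In particular, with two labels the only admissible non-increasing functions are the non-negative constants.

## 4. The Cost of a Repair

An indefinite kernel may still be useful if a low-rank correction makes it *p.s.d.* We now determine the rank that is needed. Throughout this section $d\ge2$, and $f(x)=\sum_{j\ge0}\mu(j)x^j$ is a real power series with radius of convergence at least $r^2$. Write $M_j:=j!\,\mu(j)$.

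**Definition 8** *The* order *of $f$ is the least $m\ge0$ such that $(M_m,M_{m+1},\dots)$ is a Stieltjes sequence, or $\infty$ if there is none. We put $N_m:=1+d+\dots+d^{m-1}$, with $N_0=0$ and $N_\infty=\infty$.*

By monotone convergence, the condition on the sequence is equivalent to

$$f^{(m)}(x)=\int_{[0,\infty)}e^{tx}\,d\nu(t)\qquad(|x|<r^2) \tag{8}$$

for a finite measure $\nu$. In that case $f$ extends to the half-plane $\mathrm{Re}\,x<r^2$.

**Theorem 9** *Let $d\ge2$, and let $f$ be a real power series of order $m$ with radius of convergence at least $r^2$. Then $k_f$ has index exactly $N_m$ on each of the following classes:*

1. *all of $\mathcal G(d,r)$;*
2. *the weighted paths in $\mathcal G(d,r)$, with $p$ and $q$ concentrated at the two ends;*
3. *if $r^2>64d$, the unweighted graphs in which every vertex meets exactly two edges of each label, with $p$ and $q$ point masses.*

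The proof occupies the rest of this section.

### 4.1 The Upper Bound

**Lemma 10** *Let $m<\infty$. Let $y$ be a combination of systems for which all the matrices $\Delta(s,s')$ have spectrum in $\mathrm{Re}\,x<r^2$. If $\hat y(w)=0$ for all $|w|<m$, then $\langle y,y\rangle_f\ge0$.*

**Proof** Let $e_t(x):=\sum_{j\ge m}t^{j-m}x^j/j!$. Taylor's formula and (8) give

$$f(x)=\sum_{j<m}\mu(j)x^j+\int e_t(x)\,d\nu(t).$$

The integral converges locally uniformly on the half-plane, because $|e_t(x)|\le|x|^me^{t\max(\mathrm{Re}\,x,0)}$.

The matrix $\Delta(s,s')^j$ is a sum of terms $X_u\otimes\bar X'_v$ with $|u|+|v|=2j$. If $j<m$, one of the two words is shorter than $m$, so $\langle y,y\rangle_{x^j}=0$. Thus $\langle y,y\rangle_{e_t}=t^{-m}\langle y,y\rangle_{e^{tx}}\ge0$ for $t>0$ by Lemma 4. The case $t=0$ follows by continuity. ∎

The hypothesis imposes $N_m$ linear conditions, so the index on $\mathcal G(d,r)$ is at most $N_m$.

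### 4.2 From Graphs to Triangular Systems

Expanding formally, write $\Delta(s,s')^j=\sum_{u,v}c_j(u,v)\,X_u\otimes\bar X'_v$. The coefficients are non-negative, sum to $(4d)^j$, and vanish unless $|u|+|v|=2j$. Define a kernel on words by

$$Q(u,v):=\sum_j\mu(j)\,c_j(u,v),$$

and let $\kappa$ denote its index.

Fix $0<\theta\le4$ with $4d\theta^2<r^2$, and call a system *small* if all $\|X_l\|\le\theta$. For small systems,

$$\langle s,s'\rangle_f=\sum_{u,v}Q(u,v)\,\hat s(u)\,\overline{\hat s'(v)},\qquad\text{and}\qquad\sum_{u,v}|Q(u,v)|\,\theta^{|u|+|v|}<\infty. \tag{9}$$

Truncating $\hat s$ shows that the index on small systems is at most $\kappa$.

**Lemma 11** *On small weighted paths, with $p$ and $q$ at the two ends, $k_f$ has index at least $\kappa$.*

**Proof** Given a word $w$ of length $n$, let $s$ be the path that spells $w$ from $q$ to $p$, with all weights equal to $\varepsilon\le\theta/4$. Then $\hat s(w)=(-\varepsilon)^n$, and $\hat s$ vanishes on all other words of length at most $n$. Moreover, $|\hat s(u)|\le(4\varepsilon)^{|u|}$.

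As $\varepsilon\to0$, the function $(-\varepsilon)^{-n}\hat s$ therefore tends to the indicator of $w$, and it is bounded by $(4/\theta)^n\theta^{|u|}$. By (9) and dominated convergence, every finite section of $Q$ is a limit of rescaled Gram matrices of paths. ∎

It now suffices to bound $\kappa$ from below. Let $\mathcal T$ be the set of systems in which $X_1$ is upper triangular with purely imaginary diagonal, and $X_2,\dots,X_d$ are strictly upper triangular. For two such systems, $\Delta(s,s')$ has spectrum in $(-\infty,0]$.

**Lemma 12** *Suppose that $\kappa<\infty$. Then $f$ extends holomorphically to $\Pi_\eta$ for some $\eta>0$. There is an $h$ such that, for all $j>h$, the derivative $f^{(j)}$ is bounded on $(-\infty,0]$ and tends to zero at $-\infty$. The index of $\langle\cdot,\cdot\rangle_f$ on $\mathcal T$ is at most $\kappa$.*

**Proof** For small $z\in\mathbb C$ consider the scalar system with $X_1=\mathrm{Re}\,z$, $X_2=\mathrm{Im}\,z$, all other $X_l=0$, and $p=q=1$. Its word function is $\sum z^\alpha\bar z^\beta g_{\alpha\beta}$, where $g_{\alpha\beta}$ is supported on words of length $\alpha+\beta$. The kernel between two such systems is

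$$f(|z+z'|^2)=\sum_{n,\alpha,\beta}\mu(n)\binom n\alpha\binom n\beta\,z^\alpha\bar z^\beta\;\overline{z'^{\,n-\beta}\,\bar z'^{\,n-\alpha}}.$$

Compare coefficients with (9). Functions $g_{\alpha\beta}$ with different values of $\alpha-\beta$ are $Q$-orthogonal. With $b_n:=(n!)^2\mu(n)$ and $h\ge0$,

$$Q(g_{h+i,i},\,g_{h+j,j})=\frac{b_{h+i+j}}{i!\,(h+i)!\;j!\,(h+j)!}.$$

Hence the Hankel matrix $(b_{h+i+j})_{i,j}$ is *p.s.d.* for all but at most $\kappa$ values of $h$. Choose two consecutive good values $h$ and $h+1$. By (F1), $b_{h+n}=\int\xi^nd\tau(\xi)$ for a measure $\tau$ on $[0,\infty)$. Since $\mu(n)$ grows at most exponentially, $\int\cosh(2\eta\sqrt\xi)\,d\tau<\infty$ for some $\eta>0$.

For $j\ge h$ and small $x$ we obtain

$$f^{(j)}(x)=\int\xi^{j-h}\Lambda_j(\xi x)\,d\tau(\xi),\qquad\Lambda_j(x):=\sum_n\frac{x^n}{n!\,(n+j)!}. \tag{10}$$

By Poisson's integral for Bessel functions, $j!\,\Lambda_j(\zeta^2)$ is the mean of $\cosh(2\zeta u)$ under the density proportional to $(1-u^2)^{j-1/2}$ on $(-1,1)$. Thus $|\Lambda_j(\zeta^2)|\le e^{2|\mathrm{Re}\,\zeta|}$, and $\Lambda_j$ vanishes at $-\infty$ by the Riemann–Lebesgue lemma. So (10) extends $f^{(h)}$, and by integration $f$, to the convex set $\Pi_\eta$. For $j>h$ the factor $\xi^{j-h}$ removes any atom at zero, and dominated convergence gives the second assertion.

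Finally, take finitely many systems in $\mathcal T$ and multiply their matrices by a complex parameter. For parameters $z,z'$, the eigenvalues of $\Delta$ have the form $(iz\omega-i\bar z'\omega')^2$, with $\omega,\omega'$ in a fixed finite set of reals. They lie in $\Pi_\eta$ when $z$ and $z'$ lie in a sufficiently thin strip around the real axis. For real parameters near zero the systems are small, so the index is at most $\kappa$. Lemma 2 carries this bound to $z=z'=1$. ∎

### 4.3 Finite Index Forces Finite Order

The next lemma is where non-commutativity enters. It produces arbitrarily many mutually orthogonal copies of one Hankel form.

**Lemma 13** *If $\kappa<\infty$, then $m<\infty$.*

**Proof** Take $h$ from Lemma 12. For $n>h$ and positive integers $a,b$, define $s_n(a,b)\in\mathcal T$ on the coordinates $0,\dots,2n$ by

$$X_1=i\rho\,\mathrm{diag}(b,a,b,a,\dots,b),\qquad X_2=\sum_{j=1}^{2n}\mathbf e_{j-1}\mathbf e_j^\top,\qquad q=\mathbf e_0,\quad p=\mathbf e_{2n},$$

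with all other $X_l=0$.

Apply the formula for a function of a triangular matrix (Higham, 2008, Theorem 4.11). It expresses $\langle s_n(a,b),s_{n'}(a',b')\rangle_f$ as a sum over lattice paths from $(0,0)$ to $(2n,2n')$ with steps $(2,0)$, $(0,2)$, and $(1,1)$. Each path has $j=n+n'$ steps. It contributes the divided difference $f[x_0,\dots,x_j]$, multiplied by 2 for every diagonal step. Here $x_0,\dots,x_j$ are the values at the visited points: $-\rho^2(b-b')^2$ at points with even coordinates, and $-\rho^2(a-a')^2$ at points with odd coordinates.

By the Hermite–Genocchi formula, $f[x_0,\dots,x_j]$ is the integral of $f^{(j)}(\sum_it_ix_i)$ over the standard simplex. By Lemma 12 it tends to zero as $\rho\to\infty$ unless all $x_i$ vanish, in which case it equals $\mu(j)$. Therefore

$$\lim_{\rho\to\infty}\langle s_n(a,b),s_{n'}(a',b')\rangle_f=\begin{cases}0&b\ne b',\\ M_{n+n'}/(n!\,n'!)&b=b',\ a\ne a',\\ C_{n,n'}&b=b',\ a=a',\end{cases}$$

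where $C_{n,n'}$ does not depend on $a$ or $b$.

Suppose that $\sum_{n,n'>h}\xi_n\xi_{n'}M_{n+n'}<0$ for some finitely supported real $\xi$. Put

$$y_b:=\frac1N\sum_{a=1}^N\sum_nn!\,\xi_n\,s_n(a,b),\qquad b=1,\dots,\kappa+1.$$

For large $N$, the limiting Gram matrix of the $y_b$ is diagonal with negative diagonal entries. This contradicts Lemma 12.

By (F1), the sequence $(M_{2h+2+j})_{j\ge0}$ therefore consists of the moments of a measure $\nu$ on $\mathbb R$. Summing the series gives $f^{(2h+2)}(x)=\int e^{tx}d\nu(t)$ near zero, and (F3) extends this to the negative axis. The left-hand side is bounded there, so $\nu$ is supported on $[0,\infty)$. ∎

### 4.4 The Lower Bound

**Lemma 14** $\kappa\ge N_m$.

**Proof** We may assume that $\kappa<\infty$, so that $m<\infty$, and that $m\ge1$. Let $Y$ be the formal complex span of $\mathcal T$. Let $V$ be the $N_m$-dimensional space of functions on words of length less than $m$, and let $\pi:Y\to V$ send $y$ to the restriction of $\hat y$.

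The indicator of a word $l_1\dots l_n$ is the word function of the strictly upper triangular system with $X_l=\sum_{j:l_j=l}\mathbf e_{j-1}\mathbf e_j^\top$, $q=\mathbf e_0$, and $p=\mathbf e_n$. These systems define a linear right inverse $\iota$ of $\pi$. Consider

$$\mathcal C:=\{g\in V:\ \langle\iota g+y,\iota g+y\rangle_f\ge0\ \text{ for all }y\in\ker\pi\}.$$

This set is closed and invariant under non-zero scalars. It contains $0$ by Lemma 10. We show that it contains nothing else.

*Step 1: Moving to length $m-1$.* Let $T_\omega$ replace $X_1$ by $X_1+i\omega\mathbf I$, for real $\omega$. This is a linear bijection of $Y$. It preserves the form, because the two shifts cancel in $X_1\oplus\bar X_1'$. On $V$ it induces $e^{i\omega D}$, where $(Dg)(w)$ is the sum of $g$ over all deletions of one occurrence of the letter 1 from $w$. So $\mathcal C$ is invariant under $e^{i\omega D}$.

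If $g\ne0$ is supported on one length $j<m-1$, then $Dg\ne0$. Indeed, choose $w$ in the support with the longest initial run of 1s, of length $a$, say. Then $(Dg)(1w)=(a+1)g(w)$.

Now let $0\ne g\in\mathcal C$, and let $g_j$ be its non-zero component of least length $j$. As $\omega\to\infty$, the vector $(i\omega)^{-(m-1-j)}e^{i\omega D}g$ tends to a non-zero multiple of $D^{m-1-j}g_j$. We may therefore assume that $g$ is supported on length $m-1$.

*Step 2: Excluding length $m-1$.* Let $y:=\iota g$. Every combination of the vectors $T_\omega y$ is mapped by $\pi$ to a multiple of $g$. Hence $\psi(\omega):=\langle T_\omega y,y\rangle_f$ is a positive definite function on $\mathbb R$.

For strictly upper triangular systems,

$$\Delta(T_\omega s,s')=-\omega^2\mathbf I+\big[2i\omega(X_1\oplus\bar X'_1)+\Delta(s,s')\big],$$

and the bracket is nilpotent. Expand $f$ about $-\omega^2$. Only monomials $X_u\otimes\bar X'_v$ with $|u|=|v|=m-1$ contribute to $\psi$. They arise from $2j$ factors of the first summand in the bracket and $m-1-j$ factors of the second. Thus

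$$\psi(\omega)=\sum_{j=0}^{m-1}\gamma_j\,\omega^{2j}f^{(m-1+j)}(-\omega^2), \tag{11}$$

with coefficients $\gamma_j$ that do not depend on $f$.

With $e^x$ in place of $f$, formula (11) becomes $\chi(\omega):=e^{-\omega^2}\sum_j\gamma_j\omega^{2j}$. By Lemma 4, $\chi$ is positive definite and $\gamma_0=\chi(0)>0$. Being even, $\chi$ is real, and $\chi\le\gamma_0$. Being non-constant, it has $\chi''(0)<0$ by Bochner's theorem. Substituting (8) into (11) gives

$$\psi(\omega)=\gamma_0M_{m-1}+\int\frac{\chi(\omega\sqrt t)-\gamma_0}{t}\,d\nu(t),$$

where the integrand at $t=0$ is $\chi''(0)\omega^2/2$. The integrand is non-positive, so Fatou's lemma yields, with $1/0=\infty$,

$$\limsup_{\omega\to\infty}\psi(\omega)\le\gamma_0\Big(M_{m-1}-\int t^{-1}d\nu(t)\Big).$$

The right-hand side is negative. Otherwise $t^{-1}d\nu(t)$, completed by an atom at zero, would have moments $M_{m-1},M_m,\dots$, contrary to the minimality of $m$.

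So $\psi(\omega)\le-\varepsilon<0$ whenever $|\omega|\ge\omega_0$, for suitable $\varepsilon$ and $\omega_0$. But then $\sum_{j,j'\le N}\psi((j-j')\omega_0)<0$ for large $N$, a contradiction. Hence $\mathcal C=\{0\}$.

*Step 3: A negative subspace.* Every non-zero $g\in V$ now has a preimage with negative square. By compactness of the unit sphere of $V$, there are a finite-dimensional subspace $P\subset\ker\pi$, with a Euclidean norm, and an $\varepsilon>0$ such that

$$\min_{y\in P}\big(\langle\iota g+y,\iota g+y\rangle_f+\varepsilon\|y\|^2\big)<0\qquad\text{for all }g\ne0.$$

By Lemma 10 the part that is quadratic in $y$ is positive definite. The minimizer $y(g)$ is therefore unique and linear in $g$. The form is negative definite on the $N_m$-dimensional space $\{\iota g+y(g):g\in V\}$, and Lemma 12 gives $\kappa\ge N_m$. ∎

Lemmas 10, 11, and 14 prove parts 1 and 2 of Theorem 9.

### 4.5 Unweighted Graphs

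The graphs in part 3 satisfy $\|G\|\le4\sqrt d<r/2$, so the upper bound applies to them. The following lemma completes the proof.

**Lemma 15** *If $r^2>64d$, then $k_f$ has index at least $\kappa$ on the graphs in part 3 of Theorem 9.*

**Proof** Let $F$ be the free group on $a_1,\dots,a_d$, and let $\ell_l:=2-a_l-a_l^{-1}$. The element $\sum_l(\ell_l\otimes1+1\otimes\ell_l)^2$ has norm at most $64d$ in the Banach algebra $\ell^1(F\times F)$. Applying $f$ to it gives an absolutely summable real symmetric kernel $C$ on $F$.

Suppose that a system has $X_l=U(\ell_l)$ for a unitary representation $U$ of $F$, and put $\phi_s(\gamma):=q^\top U(\gamma)p$. This function is bounded, and for two such systems

$$\langle s,s'\rangle_f=\sum_{\gamma,\gamma'}C(\gamma,\gamma')\,\phi_s(\gamma)\,\overline{\phi_{s'}(\gamma')}.$$

Every small graph is of this type, with $U(a_l)=\exp\big(i\arccos(\mathbf I-L_l/2)\big)$. Truncating $\phi_s$ and using Lemma 11 shows that $C$ has index at least $\kappa$.

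Since $F$ is residually finite, it has a decreasing chain of normal subgroups $F_n$ with finite quotients and trivial intersection. For large $n$ the labeled Cayley graph of $F/F_n$ is simple and belongs to the class in part 3. Concentrate $p$ at the identity and $q$ at $\gamma F_n$. Then $\phi_s$ is the indicator of $\gamma F_n$, which tends boundedly to the indicator of $\gamma$. Every finite section of $C$ is thus a limit of Gram matrices of these graphs. ∎

## 5. Special Cases

Table 1 applies Theorem 9 to common choices of $f$. The geometric and exponential series, summed from $j=1$, need only a rank-one correction. Truncating either series after the term of degree $n$ makes the necessary rank exponential in $n$.

Table 1: Least rank of a correction that makes $k_f$ *p.s.d.* on $\mathcal G(d,r)$, for $d\ge2$ and $\lambda>0$. The geometric series requires $\lambda r^2\le1$.

| $f(x)$ | order | least rank |
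|---|---|---|
| $(1-\lambda x)^{-1}$ or $e^{\lambda x}$ | $0$ | $0$ |
| $(1-\lambda x)^{-1}-1$ or $e^{\lambda x}-1$ | $1$ | $1$ |
| polynomial of degree $n$ with positive leading coefficient | $n$ | $(d^n-1)/(d-1)$ |
| $e^{-\lambda x}$ | $\infty$ | $\infty$ |
| $\cosh\sqrt x$ | $\infty$ | $\infty$ |

The last row follows from a growth observation. A function satisfying (8) on all of $\mathbb R$ is either a polynomial or grows at least exponentially on the positive axis. The same observation shows that the functions in the next two examples have infinite order. They are nevertheless admissible on restricted classes of graphs.

**Example 16** *Let $f(x)$ be the mean of $\cosh(u_1\sqrt x)$ over the unit sphere $u\in\mathbb R^d$. Then $k_f$ is* p.s.d. *on the graphs whose Laplacians $L_1,\dots,L_d$ commute.*

Indeed, simultaneous diagonalization shows that $f(\Delta)$ is the mean of $e^{\sum u_lL_l}\otimes e^{\sum u_lL'_l}$. This is Schoenberg's radial function for dimension $d$. The class contains all graphs with at most two vertices, so the number three in Theorem 7 cannot be lowered.

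**Example 17** *Let $f(x)=\cosh\sqrt{x+2(d-1)}$. Then $k_f$ is* p.s.d. *on the unweighted graphs in which each of the labels $2,\dots,d$ forms a matching.*

**Proof** The Laplacian of a matching satisfies $L^2=2L$. Hence $\Delta+2(d-1)\mathbf I=A^2+B$, where

$$A:=L_1\oplus L_1',\qquad B:=2\sum_{l\ge2}(\mathbf I+L_l)\otimes(\mathbf I+L'_l).$$

The matrix $Z(t):=\cosh\big(t\sqrt{A^2+B}\big)$ solves $Z''=(A^2+B)Z$, and therefore

$$Z(t)=\cosh(tA)+\int_0^t\Big(\frac12\int_{-(t-u)}^{t-u}e^{yA}\,dy\Big)B\,Z(u)\,du.$$

Recall that $e^{yA}=e^{yL_1}\otimes e^{yL_1'}$. Iterating this Volterra equation writes $Z(1)$ as a convergent non-negative mixture of matrices of the form $Y(G)\otimes Y(G')$. Each of them gives a *p.s.d.* kernel. ∎

## 6. Outlook and Discussion

Non-negative coefficients suffice for kernels on the direct product, but not on the Cartesian product. With two or more labels, the valid continuous spectral functions are exactly the mixtures of non-decreasing exponentials. By (3), each resulting kernel is a mixture of limits of random walk kernels for $d+1$ derived matrices. In this sense the Cartesian construction, where it is valid on all of $\mathcal G(d,r)$, leads back to the direct product.

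Two limitations should be kept in mind. First, Theorem 9 counts negative eigenvalues over a whole class of graphs. It does not bound their size, or their number on a particular dataset. Second, it uses the freedom to choose $p$ and $q$, and some such freedom is necessary, since uniform distributions give a kernel of rank at most one. Theorem 7 applies to the trace kernel, which needs no distributions, but we have not determined the exact index of that kernel.

Example 17 shows that natural classes of labeled graphs can admit more spectral functions even when their Laplacians do not commute. Molecules with single and double bonds, in which no atom has two double bonds, form one such class. Characterizing the admissible functions for this class, or for unweighted graphs of maximum degree three, remains open.

## Appendix A. Proof of Lemma 2

Choose a point of $U$. Map each strip conformally onto the unit disc, sending the corresponding coordinate of that point to $0$ with positive derivative. By uniqueness, these maps commute with complex conjugation. We may thus assume that $\Omega$ is the unit polydisc and that $U$ is a real neighborhood of $0$.

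On $\Omega\times\Omega$ we have an absolutely convergent expansion

$$K((i,z),(j,w))=\sum_{\alpha,\beta}C_{(i,\alpha),(j,\beta)}\,z^\alpha\bar w^\beta.$$

Derivatives at $0$ are limits of finite differences at points of $U$. The coefficient kernel $C$ therefore has index at most $\kappa$. Truncating the expansion to $|\alpha|,|\beta|\le N$ gives kernels of index at most $\kappa$ on $I\times\Omega$, and these converge pointwise to $K$. ∎

## References

D. Alpay, A. Dijksma, J. Rovnyak, and H. de Snoo. *Schur Functions, Operator Colligations, and Reproducing Kernel Pontryagin Spaces*. Birkhäuser, 1997.

E. B. Davies. Markovian master equations. *Commun. Math. Phys.*, 39:91–110, 1974.

T. Fawcett. *Problems in Stochastic Analysis: Connections between Rough Paths and Non-commutative Harmonic Analysis*. DPhil thesis, University of Oxford, 2003.

L. Golinskii, M. Malamud, and L. Oridoroga. Radial positive definite functions and Schoenberg matrices with negative eigenvalues. *Trans. Amer. Math. Soc.*, 370:1–25, 2018.

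K. Guo, S. Hu, and X. Sun. Conditionally positive definite functions and Laplace–Stieltjes integrals. *J. Approx. Theory*, 74:249–265, 1993.

N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

R. Kondor and J. Lafferty. Diffusion kernels on graphs and other discrete structures. In *Proc. ICML*, 2002.

C. A. Micchelli. Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constr. Approx.*, 2:11–22, 1986.

J. E. Pascoe. Noncommutative Schur-type products and their Schoenberg theorem. arXiv:1907.04480, 2019.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39:811–841, 1938.

A. J. Smola and R. Kondor. Kernels and regularization on graphs. In *Proc. COLT*, 2003.

J. Stewart. Functions with a finite number of negative squares. *Canad. Math. Bull.*, 15(3), 1972.

S. V. N. Vishwanathan, K. M. Borgwardt, I. R. Kondor, and N. N. Schraudolph. Graph kernels. arXiv:0807.0093, 2008.

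D. V. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. Amer. Math. Soc.*, 40:321–326, 1934.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
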